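# Model checking the Epistemic $\mu$-calculus on a Fixed System: Oriented Systems and the Two Generals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask on which finite systems the whole epistemic $\mu$-calculus, with synchronous perfect recall, is decidable. We answer this for *oriented* systems. These are the systems whose states are named by atoms, whose information sets are intervals in a lexicographic order on runs, and in which the states reveal the order inside each information set. An oriented system has a decidable theory if and only if some finite in-splitting of it is distinguished for all agents at once, and if and only if its common-knowledge classes have bounded size. Otherwise its theory is as hard as the unrestricted model-checking problem. Yet $CTL^*$ with knowledge and common knowledge is decidable on every oriented system. The undecidable side contains two classical models of coordinated attack: the acknowledgement protocol, with four states, and the two-process lossy link, with six.

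## 1. INTRODUCTION

The epistemic $\mu$-calculus combines a nexttime modality, knowledge modalities $K_a$ and fixpoints [19]. Under synchronous perfect recall its model-checking problem is undecidable, because it contains temporal logic with common knowledge [15, 14]. Bozianu, Dima and Enea [7] recover decidability for *non-mixing* instances, in which the agents that occur in the same recursion have comparable observations. Their method splits the states of the system until it is *$a$-distinguished* for the relevant agents $a$, meaning that the current state determines which states $a$ considers possible.

We fix the system instead and allow every formula. If one finite in-splitting is distinguished for all agents simultaneously, the method of [7] evaluates the whole calculus. *Can the calculus be decidable on a system with no such in-splitting? In particular, is it enough that temporal logic with common knowledge be decidable on that system?* The lower bounds we know of do not address this, since they build a machine or a tiling system into the agents' observations [14, 15, 6].

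The natural test cases are the models of coordinated attack [12]. In them the runs of length $n$ form a path, whose edges are alternately indistinguishability for one general and for the other. The paths get longer with time, but they encode no computation.

We settle the question for oriented systems (Definition 2), a class that contains these models and allows any number of agents. On this class common knowledge is always decidable (Theorem 5). The full calculus is decidable *only* when a simultaneously distinguished in-splitting exists (Theorem 6). In every other case, the model-checking problem for all systems and all formulas reduces to the theory of that one system (Theorem 10).

The difficulty is that a formula can walk along a level of the unfolding and forward in time, but never backward. On the lossy link each time step triples the distances to the two ends of the path, so these distances cannot be used directly as counters. We store two counters in the $p$-adic valuations of the *current time*, for two primes $p$. The main lemma defines the positions of level $n$ that are divisible by the largest power of $p$ dividing $n$. Its recursion only consults later levels, and it terminates because the levels it needs have smaller valuation.

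Earlier work on the calculus also covers its expressive power [11] and its use, without time, as a language for impossibility proofs in iterated immediate snapshot [17]. Our unfoldings resemble orbit graphs of substitutions and self-similar graphs, on which tiling problems and monadic second-order logic have been studied [3, 4]. Those problems quantify over colourings of the graph, which the $\mu$-calculus cannot do.

Section 2 collects the tools. Section 3 defines the systems and proves the positive results. Section 4 proves the dichotomy, and Section 5 comments on its hypotheses.

## 2. PRELIMINARIES

**Fixpoints:** By Bekić's principle [2], fixpoints over tuples of sets can be replaced by ordinary fixpoints of the same kind. In particular, the least solution of finitely many positive rules $Z_i\Leftarrow\varphi_i$ is definable using least fixpoints. A formula is *alternation-free* if it can be built from closed $\nu$-free formulas in positive form by negation and by substitution for atoms.

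**Valuations:** For a prime $p$, we write $v_p$ for the $p$-adic valuation, with $v_p(0)=\infty$, and $\mathbb Z_p$ for the $p$-adic integers. Strassmann's theorem states that a nonzero power series over $\mathbb Z_p$ whose coefficients tend to $0$ has finitely many zeros in $\mathbb Z_p$ [9].

**Recurrences:** Let $X$ act on sequences $f:\mathbb N\to\mathbb Z$ as the shift. For monic $\chi\in\mathbb Z[X]$, call $f$ *$\chi$-recurrent* if $\chi(X)f=0$. The next lemma is an instance of Skolem's classical method [9].

**LEMMA 1.** *Let $\chi(0)\ne0$, let $p_1,p_2$ be distinct odd primes not dividing $\chi(0)$, and put $N=p_1p_2$. There is $k_1\ge1$ such that, with $k_s=k_1N^{s-1}$, the following hold for every $\chi$-recurrent $f$ and $p\in\{p_1,p_2\}$.*

*(a) For $s,j\ge1$, the number $\Delta=f(k_s)-f(0)$ is divisible by $N^s$, and*
$$f(k_sj)\equiv f(0)+j\Delta \pmod{p^{v_p(j)+2s}}.$$

*(b) If $f(i)\to\infty$, then for all but finitely many $b\in\mathbb N$ the quotient $\big(f(k_1(b+j))-f(k_1b)\big)/j$ has a nonzero limit in $\mathbb Z_p$ as $v_p(j)\to\infty$.*

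PROOF. $X$ is a unit of the finite ring $\mathbb Z[X]/(\chi,N)$. Let $k_1$ be its order. Taking $N$-th powers repeatedly gives $X^{k_s}=1+N^sY_s$ in $\mathbb Z[X]/(\chi)$. Hence
$$f(k_sj)=\sum_{i\ge0}\binom ji N^{si}c_i,\qquad c_i=(Y_s^if)(0)\in\mathbb Z .$$
The first two terms are $f(0)+j\Delta$, with $\Delta=N^sc_1$. For $i\ge2$ we have $v_p\binom ji\ge v_p(j)-v_p(i)$ and $v_p(i)\le i-2$. This proves (a).

For (b), take $s=1$. Since $v_p(N^i/i!)\ge i/2$, the sum is a power series $F(j)$ over $\mathbb Z_p$ whose coefficients tend to $0$. It is not constant, so $F'$ has finitely many zeros. The limit in (b) is $F'(b)$. □

## 3. THE $\mu$-CALCULUS OF KNOWLEDGE ON A FIXED SYSTEM

**Syntax:** As in [7], formulas in positive form are given by
$$\varphi::=p\mid\neg p\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid AX\varphi\mid EX\varphi\mid K_a\varphi\mid P_a\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .$$

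### 3.1 Semantics

A **system** is a tuple $M=(Q,Ag,\delta,q_0,\Pi,(\Pi_a)_{a\in Ag},\pi)$. Here $Q$, $Ag$ and $\Pi$ are finite sets of states, agents and atoms, $\delta\subseteq Q\times Q$ is the transition relation, $\pi:Q\to2^\Pi$ is the labelling, and $\Pi_a\subseteq\Pi$ is the set of atoms that $a$ observes. Every state is reachable from $q_0$ and has a successor. Two states *look alike to $a$* if their labels agree on $\Pi_a$.

A *node* is a finite run from $q_0$. Its *state* is its last state, and its *level* is its number of transitions. We write $y\sim_a z$ if $y$ and $z$ have the same level and look alike to $a$ at each position. The classes of $\sim_a$ are the *information sets* of $a$. The classes of the transitive closure of $\bigcup_a\sim_a$ are the common-knowledge classes, or **components**.

Formulas denote sets of nodes. The modalities $AX$ and $EX$ quantify universally and existentially over children, and $K_a$ and $P_a$ do so over the information set of $a$. The **theory** $\mathrm{Th}(M)$ is the set of closed formulas true at the root.

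An **in-splitting** of $M$ is a system with a map onto $M$ that preserves labels and the initial state, and sends the successors of each state bijectively onto the successors of its image. It has the same unfolding as $M$. A set of nodes is **regular** if it is a regular language over $Q$. Equivalently, membership depends only on the state in some in-splitting.

A system is **$a$-distinguished** if the set of states of the nodes $z\sim_a y$ depends only on the state of $y$. This restates the condition in [7] that the relation $\Gamma_a$ be a congruence.

The following observation is standard. Tracking components is also the basis of [5].

**PROPOSITION 2.** *If the components of $M$ have bounded size, then some in-splitting of $M$ is distinguished for all agents. If such an in-splitting exists, then every closed formula denotes a regular set and $\mathrm{Th}(M)$ is decidable.*

PROOF. Let the *profile* of $y$ be the isomorphism class of its component, equipped with the states, the relations $\sim_a$ and the point $y$. The component of a child $yq$ consists of children of nodes in the component of $y$. Moreover $zr\sim_a z'r'$ iff $z\sim_a z'$ and $r,r'$ look alike to $a$. So the profile of $yq$ is determined by $q$ and the profile of $y$. The finitely many profiles therefore form an in-splitting. It is $a$-distinguished, since the profiles of the nodes $z\sim_a y$ are obtained by moving the point.

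In a system distinguished for all agents, the map from nodes to states is a bisimulation onto a finite structure, for the child relation and all the $\sim_a$. Formulas can be evaluated in that structure. □

### 3.2 Ordered and oriented systems

List the successors of each state $q$ in some order, as a word $\sigma(q)$, and extend $\sigma$ to a morphism of $Q^*$. Each level is then ordered lexicographically, and the states of level $n$ spell $\sigma^n(q_0)$.

*Definition 1.* $M$, with a choice of $\sigma$, is **ordered** if every information set is an interval of its level.

*Definition 2.* An ordered system is **oriented** if $\pi$ is injective and, for each agent $a$, there is an asymmetric relation $\prec_a$ on $Q$ such that
$$y\sim_a z\ \text{ and }\ y<z\quad\Longrightarrow\quad \mathrm{state}(y)\prec_a\mathrm{state}(z).$$

In an oriented system we use states as atomic formulas.

**EXAMPLE 3 (acknowledgements [12, 18]).** Generals $a$ and $b$ acknowledge each other's messages until one message is lost. In state $s_a$, general $a$ holds the message. In state $l_a$, a message sent by $a$ has been lost. The states $s_b,l_b$ are symmetric. The system $M_{\rm ack}$ starts in $s_a$, has $\Pi_a=\{s_a\}$ and $\Pi_b=\{s_b\}$, and is given by
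$$\sigma(s_a)=l_as_b,\quad\sigma(s_b)=l_bs_a,\quad\sigma(l_a)=l_a,\quad\sigma(l_b)=l_b .$$
Position $i\in[0,n]$ of level $n$ is the run with $i$ deliveries. Its state has index $a$ iff $i$ is even. The observations of $a$ amount to $\lfloor i/2\rfloor$, and those of $b$ to $\lceil i/2\rceil$. So $M_{\rm ack}$ is oriented, with index $a$ preceding index $b$ for $\prec_a$ and the reverse for $\prec_b$. Each level is one component.

**EXAMPLE 4 (lossy link).** In each round both generals send all they know, and at most one of the two messages is lost. With fixed inputs, this is two-process iterated immediate snapshot, which subdivides an edge into three in every round [13].

The system $M_{\rm link}$ has states $\mathbb Z/6$, initial state $0$, and $\sigma(i)=(3i)(3i+1)(3i+2)$. Position $x$ of a level has state $x\bmod6$. View it as the segment $[x,x+1]$. Agent $a$ observes its even endpoint modulo $3$, and $b$ observes its odd endpoint modulo $3$. Residue $0$ means that nothing was received. The two observations together determine the state.

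In one round an agent's endpoint $t$ becomes $3t-2$, $3t$ or $3t+2$. The new endpoint thus determines, and is determined by, $t$ and the new observation. By induction, two nodes of a level are indistinguishable to an agent iff they share that agent's endpoint. So $M_{\rm link}$ is oriented by the parity of the state, and each level is one component.

### 3.3 Common knowledge is decidable on ordered systems

Call a closed formula *basic* if either the sets $\Pi_a$ of its agents form a chain, or it contains neither $AX$ nor $EX$. **Layered** formulas are obtained from basic formulas by repeatedly substituting layered formulas for atoms.

Cutting a non-mixing formula of [7] at its closed subformulas shows that it is layered. Every formula of $CTL^*$ with knowledge and common knowledge also has a layered translation. Indeed, path quantifiers translate into the plain $\mu$-calculus [10], and common knowledge is $\nu Z.\bigwedge_{a\in G}K_a(p\wedge Z)$.

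**THEOREM 5.** *On an ordered system, every layered formula denotes an effectively regular set. Hence model checking layered formulas on ordered systems is decidable.*

PROOF. A regular set can be recorded by a fresh unobservable atom in an in-splitting, which is again ordered. So it suffices to treat a basic formula $\varphi$.

Suppose the observations of its agents form a chain. Apply the subset construction for each of them, from the best informed to the least informed. By Propositions 8 and 9 of [7], the result is distinguished for all of them. Conclude as in Proposition 2.

Suppose now that $\varphi$ has no temporal operator. Record at each node the state of the next node on its level, if there is one, and the agents who confuse the two. These data for a child are determined by its state and the data of its parent, so we obtain an in-splitting. Keep the names $Q$ and $\sigma$ for it.

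Since information sets are intervals, every $\sim_a$ is now first-order definable in the word spelled by a level. So $\varphi$ is a monadic second-order property of a position in that word. By the Büchi–Elgot–Trakhtenbrot theorem, we can compute a morphism $h$ from $Q^*$ to a finite monoid $F$ such that truth at the displayed position of $\eta\,q\,\eta'$ depends only on $(h(\eta),q,h(\eta'))$.

Following the treatment of morphic words in [8], record $g(\eta)$ and $g(\eta')$ for *all* the finitely many morphisms $g:Q^*\to F$. If $\sigma(q)=\zeta q'\zeta'$, the child with state $q'$ has prefix $\sigma(\eta)\zeta$, and
$$g(\sigma(\eta)\zeta)=(g\circ\sigma)(\eta)\,g(\zeta).$$
The suffix is symmetric. So a finite automaton reading the run can maintain the record. □

## 4. THE ORIENTED SYSTEMS WITH A DECIDABLE THEORY

**THEOREM 6.** *For an oriented system $M$, the following are equivalent.*

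1. *$\mathrm{Th}(M)$ is decidable.*
2. *The alternation-free part of $\mathrm{Th}(M)$ is decidable.*
3. *Every closed formula denotes a regular set.*
4. *Some in-splitting of $M$ is distinguished for all agents.*
5. *The components of $M$ have bounded size.*

*Given an oriented system, one can decide whether these conditions hold.*

The work is to show that 2 and 3 fail when the components are unbounded. We extract an arithmetic structure from the unfolding, define divisibility in it, and then interpret two counters. As $M$ is fixed, the constants chosen along the way need not be computed from $M$.

### 4.1 Ladders

Consider integers $0\le L_0<L_1<\cdots$. For $n\ge1$, *row* $n$ consists of the *cells* $(n,x)$ with $0\le x\le L_n$. Consider also finitely many partial maps $d_o$, called *descents*, each sending cells of a row to cells of the next row. Every cell has a *colour* $o$, and we require all iterates $d_o^{\,j}(n,x)=(n+j,x_j)$ to be defined when $(n,x)$ has colour $o$. These iterates form the *ray* of the cell, and $\Delta=x_1-x$ is its *slope*.

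*Definition 3.* These data form a **ladder** if there are distinct odd primes $p_1,p_2$ and integers $c\ge3$ and $H$ such that, for each $p\in\{p_1,p_2\}$:

- **(L0)** $L_n\ge(p_1p_2)^2n$ for all $n$.
- **(L1)** Every ray satisfies $p^3\mid\Delta$ and $x_j\equiv x+j\Delta\pmod{p^{v_p(j)+c}}$ for all $j\ge1$.
- **(L2)** Within distance $H$ of any cell, on its row, there are two cells whose slopes differ modulo $p^{c-1}$.
- **(L3)** $(L_n-L_0)/n$ has a nonzero limit in $\mathbb Z_p$ as $v_p(n)\to\infty$.

A *ladder formula* is a $\mu$-calculus formula with modalities for one step left, one step right and each descent. Its atoms are the colours and the conditions $n\equiv i\pmod m$.

**PROPOSITION 7.** *Let $M$ be oriented, with unbounded components. There are a ladder, a cell $\kappa_n$ in each row $n$, and equally spaced nodes $y_1,y_2,\dots$ on an ultimately periodic run of $M$, with the following property. From a closed ladder formula $\varphi$ one can compute a modulus $m$ and closed epistemic formulas $\varphi_0,\dots,\varphi_{m-1}$ such that*
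$$\kappa_n\models\varphi\iff y_n\models\varphi_{n\bmod m}.$$
*If $\varphi$ is alternation-free, so are the $\varphi_i$.*

PROOF. **Step 1: blocks.** A *gap* is a pair $(y,z)$ of consecutive nodes of a level. It is an *$a$-link* if $y\sim_az$, and a *link* if this holds for some $a$. Components are the maximal intervals all of whose gaps are links.

The *heir* of $(y,z)$ is the gap between the last child of $y$ and the first child of $z$. By perfect recall, if the heir is an $a$-link then so is the gap. A gap is *permanent* if all its iterated heirs are links. Thus a gap is permanent iff its heir is.

Call $(a,q,q')$ *lasting* if, for every $i\ge1$, the last letter of $\sigma^i(q)$ and the first letter of $\sigma^i(q')$ look alike to $a$. There are finitely many triples. So for large $D$, the following are equivalent for a gap with states $q,q'$:

- it is permanent;
- its $D$-th heir is a link;
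- it is an $a$-link for some $a$ with $(a,q,q')$ lasting.

For a gap between siblings, permanence depends only on their states.

A node is *solid* if every gap between two of its descendants is a link. This depends only on its state. A state $q$ is *growing* if $|\sigma^i(q)|\to\infty$. Let $S_1$ be the set of solid states and $S_0$ the set of solid, non-growing states. Both sets $S$ satisfy:

> $(*)$ A node has its state in $S$ iff all its children do and all gaps between its children are permanent.

An *$S$-block* is a maximal interval with states in $S$ and permanent gaps.

The $S_1$-blocks have unbounded length. To see this, enlarge $D$ so that every non-solid node has a gap that is not a link among its descendants $D$ levels down. Let $C$ be a component on a level $n\ge D$. The nodes of level $n-D$ whose level-$n$ descendants all lie in $C$ form an interval of length at least $|C|/|Q|^D-2$. These nodes are solid, and the gaps between them are permanent.

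If the $S_0$-blocks are also unbounded, put $S=S_0$ (*Case A*). Otherwise put $S=S_1$ (*Case B*). From now on, "block" means $S$-block.

**Step 2: a growing sequence of blocks.** By $(*)$, the children of a block $B$ lie in a single block $B^+$. Let $y$ be the node just left of $B$. Define the *left border* of $B$ to be the state of $y$ if $y$ exists and the gap after it is permanent, and $\bot$ otherwise.

If the border is $\bot$, then $B^+$ begins with the first child of $B$ and has left border $\bot$. If the border is a state $q$, then $q\notin S$. By $(*)$, $B^+$ then contains only a proper suffix of the children of $y$. This suffix and the new border depend only on $q$. The right border behaves symmetrically. Hence the word and borders of $B$ determine those of $B^+$.

A block containing all the children of some node has the form $B^+$, again by $(*)$. Every other block has length less than $2|Q|$, which leaves finitely many possibilities for its word and borders. Since block lengths are unbounded, there is a block whose successors $B^+,B^{++},\dots$ have lengths tending to infinity. Their borders are ultimately periodic.

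Discard an initial segment of this sequence and keep one block per period $r$. We obtain blocks $B_0,B_1,\dots$, lying $r$ levels apart, and fixed words $\alpha,\beta$ such that
$$B_{i+1}=\alpha\,\theta(B_i)\,\beta,\qquad\theta=\sigma^r,\qquad|B_i|\to\infty. \tag{1}$$
The middle factor consists of the descendants of $B_i$. We may take $B_0$ as long as we wish.

**Step 3: cells.** Two parameters $e$ and $k$ will be chosen below. Give each word the *weight* $w(\eta)=|\theta^e(\eta)|$. Replace each node $y$ of $B_{kn}$, with state $q$, by $w(q)$ consecutive cells $[y,0],\dots,[y,w(q)-1]$. These cells form row $n$, so $L_n=w(B_{kn})-1$. We call $o$ the *offset* of $[y,o]$.

Let $g_o$ be the following partial map. Move $o$ cells left, and require the cell reached to have the form $[y,0]$. Go to $[y',0]$, where $y'$ is the leftmost descendant of $y$ in the next row. Then move $o$ cells right.

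All iterates of $g_o$ are defined at $[y,o]$, because the descendants of $y$ in any later row carry at least as many cells as $y$ does.

**Step 4, Case A.** Choose $e$ so large that $w(\theta(q))=w(q)$ for all $q\in S_0$. Take $p_1=3$, $p_2=5$ and $k=15^3$. By (1), $L_n=L_0+k\,w(\alpha\beta)\,n$, and $w(\alpha\beta)\ge1$.

Applying $g_o$ to a cell of offset $o$ adds the constant $k\,w(\alpha)$ to its position. Following this by a fixed number of horizontal moves gives the descents
$$d_0(n,x)=(n+1,x),\qquad d_1(n,x)=(n+1,x+k).$$
Colour $(n,x)$ by the parity of $x$. Conditions (L0)–(L3) hold with $c=5$ and $H=1$.

**Step 4, Case B.** Let $H_0$ bound the lengths of the $S_0$-blocks. Any $H_0+1$ consecutive nodes of a block then include a growing one. Take $|B_0|\ge H_0+2$. Colour each cell by its offset, and put $d_o=g_o$.

Let $A$ be the incidence matrix of $\theta$. Write its characteristic polynomial as $X^{e_0}\chi_0$ with $\chi_0(0)\ne0$, and put $\chi=(X-1)\chi_0$.

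Suppose that words satisfy $\eta_{i+1}=\zeta\,\theta(\eta_i)\,\zeta'$ for fixed $\zeta,\zeta'$, and let $V_i$ be the vector of letter counts of $\eta_i$. The sequences $|\theta^e(\eta_i)|$ and $|\eta_{e+i}|$ both have difference sequence $\mathbf 1^{\top}A^{e+i}(V_1-V_0)$. So they differ by a constant, and for $e\ge e_0$ both are $\chi$-recurrent. We apply this to three families of words: the words $\theta^i(q)$, the blocks $B_i$, and the parts of successive blocks lying left of the leftmost descendants of a fixed node.

Take $p_1,p_2,N,k_s$ as in Lemma 1. Apply part (b), for both primes, to $|B_{e_0+i}|$ and to $|\theta^{e_0+i}(q)|$ for each growing $q$. Choose $b$ outside all the exceptional sets, and put $e=e_0+k_1b$. Write $W(i)=w(B_i)$ and $f_q(i)=w(\theta^i(q))$. For both primes and all growing $q$, as $v_p(j)\to\infty$,
$$\frac{W(k_1j)-W(0)}j\to\gamma_W\ne0,\qquad\frac{f_q(k_1j)-f_q(0)}j\to\gamma_q\ne0. \tag{2}$$

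Taking $j=N^{s-1}$, we see that for large $s\ge3$
$$v_p\big(f_q(k_s)-f_q(0)\big)=s-1+v_p(\gamma_q)\le2s-2. \tag{3}$$
Fix such an $s$, and put $k=k_s$ and $c=2s$. We check the four conditions.

- (L0): Each $f_q$ is nondecreasing, and $B_{kn}$ contains a growing state $q$. So $L_{n+1}-L_n\ge f_q(k)-f_q(0)$. This is a nonzero multiple of $N^s$, by (3) and Lemma 1(a).
- (L1): The positions along a ray have the form $f(kj)$ with $f$ $\chi$-recurrent, so Lemma 1(a) applies.
- (L2): Within bounded distance of any cell there are consecutive nodes $y,z$ of the block such that $y$ has a growing state $q$. The slopes of $[z,0]$ and $[y,0]$ differ by $f_q(k)-f_q(0)$. Apply (3).
- (L3): By (2), the limit is $N^{s-1}\gamma_W$.

**Step 5: translation.** Inside an information set of $a$, asymmetry gives $y<z$ iff $\mathrm{state}(y)\prec_a\mathrm{state}(z)$. So "the next node of the block exists and lies in $Z$" is expressed by
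$$\bigvee_{(a,q,q')}\Big(q\wedge P_a(q'\wedge Z)\wedge\bigwedge_{q\prec_aq''\prec_aq'}\neg P_aq''\Big),$$
where the disjunction ranges over lasting triples with $q,q'\in S$ and $q\prec_aq'$. The previous node is symmetric. The first child is reached by $\bigvee_q\big(q\wedge EX(q^{\rm first}\wedge Z)\big)$, where $q^{\rm first}$ is the first letter of $\sigma(q)$.

Let $m$ be a common multiple of the moduli in $\varphi$. Represent a set of cells by a tuple of sets of nodes, indexed by the offset and by the row number modulo $m$. Each ladder move is a bounded sequence of the three node moves above, together with an update of the index that depends only on the states met. Colours are offsets in Case B. In Case A they are definable by a least fixpoint from the left end of the row.

So $\varphi$ translates into a formula over tuples, and Bekić's principle removes the tuples. Let $y_n$ be the leftmost descendant in $B_{kn}$ of the first node of $B_0$, and let $\kappa_n=[y_n,0]$. The $\varphi_i$ are the entries of the tuple with offset $0$. □

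### 4.2 Defining divisibility

Fix a ladder. Call a set of cells *definable* if an alternation-free ladder formula defines it. Positions modulo any constant are definable, by counting from the left end. Hence so are slopes modulo any constant.

Fix $p\in\{p_1,p_2\}$ and write $v=v_p$. Call $(n,x)$ **marked** if $p^{v(n)}\mid x$.

To decide whether a cell is marked, we send probes down the rays of nearby cells. The rows strictly between $n$ and $n+p^{v(n)}$ have smaller valuation than $n$, so by induction their marks are available to the probes. A probe cannot remember $n$. It may therefore overshoot these rows and return a meaningless answer. Condition (L2) ensures that the probes do not all overshoot.

**LEMMA 8.** *The set of marked cells is definable.*

PROOF. Put $\mathrm{unit}(n)=n/p^{v(n)}\bmod p^c$. For $|h|\le H$ and $\lambda\in\mathbb Z/p^c$, say that $(n,x)$ *passes the test* $(h,\lambda)$ if
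$$x-h\equiv n\lambda\pmod{p^{v(n)+c}}.$$

Let $(n,x)$ and $(n,x+h)$ be cells with $|h|\le H$, and let $\Delta_h$ be the slope of the latter. The *$h$-th probe* of $(n,x)$ follows the ray of $(n,x+h)$ through the rows $n+1,n+2,\dots$. It stops at the first cell that fails the test $(h,\Delta_h\bmod p^c)$, if there is one. If it stops in row $n'$, it answers *no* when $\mathrm{unit}(n')=1$ and *yes* otherwise.

**Claim A.** *Let $\tau=v(n)\ge c$. Call a probe of $(n,x)$ short if it stops by row $n+p^{\tau-1}$. If $(n,x)$ is unmarked, all its probes are short and answer no. If it is marked, some probe is short and answers yes.*

Put $\xi_h=x-n\Delta_h$, so that $\xi_h\equiv x\pmod{p^\tau}$. For $0<j<p^\tau$ we have $v(n+j)=v(j)$. By (L1), the position $x_j$ of the probe in row $n+j$ satisfies
$$x_j-h-(n+j)\Delta_h\equiv\xi_h\pmod{p^{v(j)+c}}.$$
So the test fails there iff $v(j)+c>v(\xi_h)$.

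Suppose that $v(\xi_h)\le\tau+c-2$. The first failure is then at $j=p^t$, where
$$t=\max(0,\,v(\xi_h)-c+1)\le\tau-1,$$
so the probe is short. We have $\mathrm{unit}(n+p^t)\equiv1+n/p^t$. This equals $1$ iff $\tau\ge t+c=\max(c,v(\xi_h)+1)$, that is, iff $v(\xi_h)<\tau$. So this probe answers no exactly when $(n,x)$ is unmarked.

If $(n,x)$ is unmarked, then $v(\xi_h)<\tau$ for every $h$, and the supposition holds for all probes. In any case, (L2) gives $h,h'$ with
$$v(\xi_h-\xi_{h'})=\tau+v(\Delta_h-\Delta_{h'})\le\tau+c-2,$$
so the supposition holds for at least one of $h,h'$. This proves Claim A.

Let $\gamma$ be the limit in (L3). Choose $t_0\ge c$ such that $p^{t_0}>H+L_0$, and such that $(L_n-L_0)/n\equiv\gamma\pmod{p^{c+v(\gamma)}}$ whenever $v(n)\ge t_0$.

**Claim B.** *A finite automaton can compute $\mathrm{unit}(n)$ and the outcomes of all tests at $(n,x)$, given $n\bmod p^{t_0+c}$ and the pattern of marks of row $n$ with position $x$ singled out.*

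Let $t=v(n)$. If $t<t_0$, the given residue determines $t$ and $\mathrm{unit}(n)$, and each test is a congruence on $x$ with bounded modulus.

If $t\ge t_0$, then $p^t$ divides $L_n-L_0$. Since $L_0<p^t$, this is the last marked position. So the number of marks, less one, is
$$(L_n-L_0)/p^t\equiv\gamma\,n/p^t\pmod{p^{c+v(\gamma)}},$$
and this determines $\mathrm{unit}(n)$. Since $p^t>H+L_0$, every multiple of $p^t$ in $[-H,L_n+H]$ lies in the row. Hence $(n,x)$ passes $(h,\lambda)$ iff $(n,x-h)$ is a marked cell and the number of marks strictly to its left is $\mathrm{unit}(n)\lambda$ modulo $p^c$. This proves Claim B.

**The rules.** We now write positive rules, with separate variables $\mathit{Mark}$ and $\mathit{Unmark}$.

1. On rows with $v(n)<t_0$, derive $\mathit{Mark}$ or $\mathit{Unmark}$ directly from the residues of $n$ and $x$ modulo $p^{t_0}$.

2. Simulate the automaton of Claim B, reading "marked" only at cells in $\mathit{Mark}$ and "unmarked" only at cells in $\mathit{Unmark}$. Variables propagated from the left end record the state reached. Variables propagated from the right end record the output obtained from a given state. Combining them at a cell derives $\mathit{Pass}_{h,\lambda}$ or $\mathit{Fail}_{h,\lambda}$. It also derives $U^{\rm no}$, meaning $\mathrm{unit}(n)=1$, or $U^{\rm yes}$, meaning the opposite.

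3. For each colour $o$, test $(h,\lambda)$ and answer $\rho$,
$$\mathit{Ans}^\rho_{o,h,\lambda}\Leftarrow\langle d_o\rangle\big((\mathit{Fail}_{h,\lambda}\wedge U^\rho)\vee(\mathit{Pass}_{h,\lambda}\wedge\mathit{Ans}^\rho_{o,h,\lambda})\big).$$

4. On rows with $v(n)\ge t_0$, consider the cells $(n,x+h)$ with $|h|\le H$, each with its own colour $o$ and slope residue $\lambda$. Derive $\mathit{Mark}$ at $(n,x)$ if one of them satisfies $\mathit{Ans}^{\rm yes}_{o,h,\lambda}$. Derive $\mathit{Unmark}$ if all of them satisfy $\mathit{Ans}^{\rm no}_{o,h,\lambda}$.

The intended meanings of the variables are closed under these rules, by Claim B for rule 2 and Claim A for rule 4. So the least solution contains only true facts.

It remains to show that every cell of row $n$ receives $\mathit{Mark}$ or $\mathit{Unmark}$. We use induction on $v(n)$. Rule 1 covers $v(n)<t_0$. Otherwise, short probes visit only rows of smaller valuation. On those rows, by induction, rule 2 derives the outcomes of all tests and the correct $U^\rho$. So rule 3 derives the answer of every short probe. By Claim A, rule 4 then applies. □

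### 4.3 Two counters

The **grid** is the structure $\mathbb N^2$ with a modality $\langle\varepsilon\rangle$ for adding each $\varepsilon\in\{-1,0,1\}^2$. A move is undefined if it would leave $\mathbb N^2$, so zero tests are expressible. Put $\mathrm{type}(n)=(v_{p_1}(n),v_{p_2}(n))$.

**PROPOSITION 9.** *From a closed $\mu$-calculus formula $\psi$ over the grid, one can compute a ladder formula that holds at $(n,x)$ iff $\psi$ holds at $\mathrm{type}(n)$. The translation preserves alternation-freeness.*

PROOF. Define two sets of cells by the following conditions, each required for $i=1,2$:
$$\mathit{Start}_\varepsilon:\ v_{p_i}(x)=v_{p_i}(n)+\varepsilon_i+1,\qquad\mathit{Stop}:\ v_{p_i}(x)=v_{p_i}(n)+1 .$$
Both are definable by Lemma 8, by counting $p_i$-marks modulo $p_i^3$.

Let $R_\varepsilon$ be the following relation on cells. Move within the row to a cell of $\mathit{Start}_\varepsilon$, then follow its ray for at least one step to a cell of $\mathit{Stop}$. The existential modality of $R_\varepsilon$ is expressed by least fixpoints.

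Take $(n,x)\in\mathit{Start}_\varepsilon$ and $j\ge1$. We claim that $(n+j,x_j)\in\mathit{Stop}$ iff $\mathrm{type}(n+j)=\mathrm{type}(n)+\varepsilon$. Fix $i$, and write $v=v_{p_i}$, $\tau=v(n)$ and $t=v(n+j)$. Since $v(j)\ge\min(t,\tau)$, condition (L1) gives
$$x_j\equiv x\pmod{p_i^{\min(t,\tau)+3}}.$$
If $t\le\tau$, it follows that $v(x_j)=t+1$ iff $v(x)=t+1$. If $t>\tau$, then $v(x_j)=v(x)$, because $v(x)\le\tau+2$. In both cases $v(x_j)=t+1$ iff $t=\tau+\varepsilon_i$. This proves the claim.

Every row meets $\mathit{Start}_\varepsilon$: by (L0), the position $\prod_ip_i^{v_{p_i}(n)+\varepsilon_i+1}$ is at most $L_n$. Also, every element of $\mathbb N^2$ is the type of infinitely many rows. Hence $(n,x)\mapsto\mathrm{type}(n)$ is a bisimulation from the cells, with the relations $R_\varepsilon$, to the grid.

Since the moves of the grid are partial functions, we may replace each box $[\varepsilon]\varphi$ in $\psi$ by $\neg\langle\varepsilon\rangle\top\vee\langle\varepsilon\rangle\varphi$. Then replace each $\langle\varepsilon\rangle$ by the existential modality of $R_\varepsilon$. □

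PROOF OF THEOREM 6. Proposition 2 gives $5\Rightarrow4$, $4\Rightarrow3$ and $4\Rightarrow1$, and $1\Rightarrow2$ is trivial.

Suppose that 5 fails. Compose Propositions 9 and 7. Row $1$ has type $(0,0)$, and $y_1$ is reached from the root by a fixed sequence of steps $EX(q\wedge\cdot)$. So truth at the origin of the grid reduces to $\mathrm{Th}(M)$, by a reduction that preserves alternation-freeness. Halting of a two-counter machine is undecidable [16], and it is expressed on the grid by a least fixpoint with one variable per instruction. Hence 2 fails.

The property "the first coordinate is even" is also definable on the grid. This gives a modulus $m$ and a formula that holds at $y_{mn}$ iff $v_{p_1}(mn)$ is even. That condition is not ultimately periodic in $n$: for any proposed period $T$, compare $n=Tp_1^{\,i}$ and $n=Tp_1^{\,i+1}$ for large $i$. But membership in a regular set is ultimately periodic along an ultimately periodic run. Hence 3 fails.

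To decide 5, run two searches in parallel. The first generates the profiles of Proposition 2, and it terminates iff the components are bounded. The second enumerates the $S_1$-blocks and iterates $B\mapsto B^+$ on each until the borders repeat, which yields a recurrence of the form (1). This is effective: lasting triples are decidable, and a state is solid iff the gaps between children are permanent at every state reachable from it.

The lengths in that recurrence diverge iff $\alpha\beta$ is nonempty or $B_0$ contains a growing state. A state is growing iff it can reach a state that lies on a cycle and has at least two successors. By Steps 1 and 2, applied with $S=S_1$, the second search finds a diverging sequence iff the components are unbounded. □

The same reduction determines how hard the undecidable theories are.

**THEOREM 10.** *Let $M$ be an oriented system with unbounded components. Then $\mathrm{Th}(M)$ is $\Sigma^1_1$-hard and $\Pi^1_1$-hard. It is many-one equivalent to the model-checking problem for arbitrary systems and arbitrary closed formulas.*

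PROOF. The winner of a parity game with finite control over the grid is expressed by a grid formula, using the fixpoint description of winning regions and Bekić's principle [2]. So solving such games reduces to $\mathrm{Th}(M)$.

Whether a nondeterministic two-counter machine has a run visiting its initial instruction infinitely often is $\Sigma^1_1$-hard [1], and this is such a game. Negation gives $\Pi^1_1$-hardness.

Now take any system $M'$ and closed formula $\varphi$. Their evaluation game is a finitely branching max-parity game with finitely many priorities. Split each choice into finitely many binary choices, and make terminal positions loop with a suitable priority. The positions can be numbered so that owner, priority and successors are computable, uniformly in $(M',\varphi)$.

A two-counter program holding $(2^i,0)$ can branch on any decidable property of $i$, and can produce $(2^{f(i)},0)$ for any computable $f$ [16]. So a game with finite control over the grid simulates the evaluation game, giving priority $0$ to the auxiliary steps. The converse reduction is trivial. □

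**COROLLARY 11.** *The theories of $M_{\rm ack}$ and $M_{\rm link}$ are undecidable, already for alternation-free formulas. On both systems, $CTL^*$ with knowledge and common knowledge is decidable.*

The dichotomy also classifies the finite-state restrictions of the lossy link. An *adversary* is a deterministic automaton over the three outcomes of a round, with a partial transition function and at least one transition from each state. Its product with $M_{\rm link}$, with the states named by unobservable atoms, is oriented.

**COROLLARY 12.** *This product has a decidable theory iff the adversary has no reachable state from which every sequence of outcomes is allowed.*

PROOF. Below such a state, the descendants at each depth lie in one component, so the components are unbounded. Conversely, let the adversary have $\ell$ states. A component of size at least $2\cdot3^\ell$ is an interval of a level of $M_{\rm link}$, so it contains all $3^\ell$ descendants at depth $\ell$ of some node. Every adversary state reachable from that node then has all three transitions. □

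## 5. CONCLUSIONS AND COMMENTS

On oriented systems, the in-splitting method of [7] accounts for every system on which the whole calculus is decidable. It does not account for every decidable formula, since Theorem 5 allows agents to be mixed freely in fixpoints that involve no time step. Undecidability on these systems therefore needs a recursion that involves both time and incomparable agents, such as the one in Lemma 8.

We do not know whether the equivalence of conditions 1 and 4 of Theorem 6 holds for all finite systems. Condition 5 does not extend: a single blind agent can have unbounded components and a decidable theory. Our proof uses the order to obtain the recurrence (1), and the orientation to step in a chosen direction. A small test case is $M_{\rm ack}$ with $l_a$ and $l_b$ merged. This three-state system is ordered but not oriented, and we leave the decidability of its theory open.
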